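# A note on the complexity of the picker routing problem with one run of picks per aisle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prunet, Absi and Cattaruzza proved that the Picker Routing Problem (PRP) is strongly NP-hard when the number of blocks is part of the input. We show that it stays hard for much simpler pick lists, for every fixed rational choice of the distances between locations, aisles and blocks. First, suppose that the picks form $r$ runs of consecutive locations, at most one per aisle. Under the Exponential Time Hypothesis (ETH), no algorithm then runs in time $2^{o(r)}$ times a polynomial. This bound is tight, whereas $r$ individual picks can be routed in subexponential time. Second, the PRP remains strongly NP-hard when each aisle is either empty or picked without interruption from the front of the warehouse to some depth.

## 1 Introduction

The Picker Routing Problem (PRP) asks for a shortest tour through given storage locations of a warehouse. It is polynomial for any fixed number of blocks (Ratliff and Rosenthal 1983; Pansart et al. 2018). Prunet et al. (2025) established that it is strongly NP-hard when this number is unbounded. Their reduction chooses the dimensions of the warehouse so that its locations form the square lattice, and then copies an arbitrary grid graph into the pick list.

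This note examines how much of that freedom is needed. We fix the dimensions in advance, and we require the picks of each aisle to be consecutive. An aisle is then described by two numbers, or by one if its picks start at the front. Reductions from Hamiltonicity do not reach such pick lists: the corresponding grid graphs have no holes, so their Hamiltonicity can be decided in polynomial time (Umans and Lenhart 1997).

We prove that one number per aisle suffices for strong NP-hardness, with empty aisles allowed. With two numbers per aisle, the PRP encodes Max-Cut on arbitrary, nonplanar graphs using linearly many runs. Under ETH, this gives a tight exponential lower bound in the number of runs.

Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 contains the two theorems and their proofs, Section 5 derives consequences for other problems, and Section 6 concludes.

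## 2 Problem definition

A *geometry* consists of two positive integers $D^{aisle}$ and $P$, and two nonempty sets $\mathcal C,\mathcal L\subseteq\{0,\dots,P-1\}$ with $0\in\mathcal C$. The warehouse with $A$ aisles and $K$ blocks is built as follows.

- The aisles are $A$ vertical lines, $D^{aisle}$ apart, from height $0$ to height $KP$. An aisle thus passes through all the blocks.
- Horizontal cross aisles join them at the heights congruent modulo $P$ to an element of $\mathcal C$.
- Each aisle has a location at every height below $KP$ that is congruent to an element of $\mathcal L$.

After scaling, this covers every conventional layout with rational dimensions. A second element of $\mathcal C$ can model a wide cross aisle with two lanes. The reduction of Prunet et al. (2025) corresponds to the *unit geometry* $D^{aisle}=P=1$.

Let $\alpha=\min\mathcal L$, and let $g$ be the largest difference between consecutive elements of $\mathcal L+P\mathbb Z$. Then $\alpha<g\le P$. We write $d(p,p')$ for the walking distance and $\|p-p'\|$ for the Manhattan distance. They differ by at most $2P$, and they are equal if the heights of $p$ and $p'$ differ by at least $P$.

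For a fixed geometry, an instance $\mathcal I$ consists of $A$, $K$ and a set $\mathcal V$ of locations, the *picks*. Its size $|\mathcal I|$ is measured in unary. The PRP asks for the length $\mathrm{OPT}$ of a shortest closed walk through the depot and all picks. We put the depot at the foot of the leftmost aisle; setting it back only adds a constant.

A *run* is a maximal set of consecutive locations of one aisle that are all picks. An instance is *single-run* if each aisle contains at most one run. It is *front-filled* if, in addition, every run starts at the first location of its aisle.

## 3 Previous complexity results

**Known results for the PRP.** Pansart et al. (2018), building on Cambazard and Catusse (2018), solve the PRP in time $7^K|\mathcal I|^{O(1)}$. Çelik and Süral (2019) proved NP-hardness for irregular spacings, and Prunet et al. (2025) for the unit geometry.

A tour never needs to walk along an aisle that contains neither a pick nor the depot. An instance with $r$ runs is therefore a Steiner TSP on a graph of treewidth $O(r)$. The Steiner TSP is solvable in time $2^{O(w)}$ times a polynomial on graphs of treewidth $w$ (Le 2020, Appendix D of the arXiv version). Hence the PRP is solvable in time $2^{O(r)}|\mathcal I|^{O(1)}$.

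**Exponential bounds for planar routing problems.** ETH implies that 3-SAT with $n$ variables has no $2^{o(n)}$ algorithm. Under ETH, de Berg et al. (2018) exclude time $2^{o(\sqrt n)}$ for Hamiltonicity of $n$-vertex grid graphs. Combined with the reduction of Prunet et al., this excludes time $2^{o(\sqrt r)}|\mathcal I|^{O(1)}$ for the PRP in the unit geometry, with many runs per aisle. We know of no stronger bound in terms of runs.

The square root is essentially correct if one counts picks instead of runs. Indeed, the Steiner TSP with $k$ terminals in a planar graph is solvable in time $2^{O(\sqrt k\log k)}$ times a polynomial (Klein and Marx 2014; Marx et al. 2018). Marx et al. (2018) also exclude $2^{o(k)}n^{O(1)}$ algorithms for the planar Steiner tree problem under ETH. Their instances are exponentially large, and the unweighted problem still has an $n^{O(\sqrt k)}$ algorithm. Our instances have polynomial size, so they exclude this kind of running time as well.

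**Results on matchings and cuts.** We use the classical correspondence between postman tours and matchings (Edmonds and Johnson 1973), and the option of skipping the largest gap between two picks (Ratliff and Rosenthal 1983). Our second construction adapts Fisher's (1966) encoding of planar cuts by perfect matchings. Its source problem is a version of the planar Ising problem with an external field, whose hardness is due to Barahona (1982).

We also rely on the following facts.

- **(F1)** Under ETH, Max-Cut on multigraphs with $n$ vertices and $m$ edges has no $2^{o(n+m)}$ algorithm. This follows from sparsification (Impagliazzo et al. 2001) and the linear-size reductions through Not-All-Equal 3-SAT (Papadimitriou 1994, Chapter 9).
- **(F2)** Maximum Independent Set is NP-hard on planar graphs of maximum degree 3 (Garey and Johnson 1977).
- **(F3)** Such a graph can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint grid paths (Valiant 1981).

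## 4 Complexity of the PRP with one run per aisle

Our main results are the following.

**Theorem 1.** *Fix any geometry. Given a loopless multigraph $G$ with $n$ vertices and $m\ge1$ edges, one can compute in polynomial time an integer $C$ and a single-run instance with $9n+6m$ runs such that*
$$\mathrm{OPT}=C-4g\cdot\operatorname{maxcut}(G).$$
*Consequently, under ETH, single-run instances with $r$ runs cannot be solved in time $2^{o(r)}|\mathcal I|^{O(1)}$, or even in time $2^{o(r)}|\mathcal I|^{o(r/\log r)}$.*

**Theorem 2.** *For every fixed geometry, the PRP is strongly NP-hard on front-filled instances, where empty aisles are allowed.*

Both proofs rest on an exact formula for the optimum when the runs are long and far apart. We first introduce its ingredients.

**Skeletons.** A *skeleton* is a family of $r\ge2$ vertical segments of positive length in the half-plane $y\ge0$. They have integer endpoints and distinct abscissae, and the leftmost one starts at height $0$. A *matching* is a perfect matching of the $2r$ endpoints, weighted by Manhattan distance. Let $\mu$ be the minimum weight.

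The *box* of a pair is the closed axis-parallel rectangle with the two points as opposite corners. The pair is *flat* if its points have the same height. A *crossing* consists of a pair and a segment that meets its box but contains neither of its points. A matching is *tidy* if:

1. its boxes are pairwise disjoint;
2. no pair consists of the two ends of one segment;
3. no flat pair has a crossing.

By condition 1, a crossed segment extends beyond the box both above and below. A matching is *connected* if the union of its boxes and all the segments is connected.

**Diagrams.** Let $M$ be tidy, with $\kappa(M)$ crossings. Cut each segment at each of its crossings. The resulting *pieces* are the vertices of a multigraph $\Gamma(M)$.

To define its edges, take a pair $\{p,p'\}$ with $p$ not higher than $p'$. Let $R_1,\dots,R_k$ be the segments it crosses, in order from $p$ to $p'$. Let $R_i^-$ and $R_i^+$ be the pieces just below and just above the cut. The pair contributes the *links*
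$$pR_1^-,\quad R_1^+R_2^-,\quad\dots,\quad R_{k-1}^+R_k^-,\quad R_k^+p',\tag{1}$$
where an endpoint stands for the piece containing it. If $k=0$, the only link is $pp'$. Each end of each piece receives one link, so $\Gamma(M)$ is a disjoint union of cycles. Let $\lambda(M)$ be their number.

For a set $X$ of crossings, $\Gamma(M)+X$ has an additional edge $R_i^-R_i^+$ for each crossing in $X$. The matching $M$ is connected exactly when adding all crossings makes $\Gamma(M)$ connected.

**Realizations.** Let $B\ge P$, and let $N\ge100(r+\mu)B$ be a multiple of $PD^{aisle}$. To *realize* a skeleton, scale it by $N$ and translate it horizontally so that its leftmost segment lies in the first aisle. Then move each endpoint vertically, by at most $B$, to a location, and pick all locations on the resulting segments. The leftmost run starts at the first location, and we regard it as extending down to the depot, which becomes its lower end.

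We identify runs with these segments. Let $\Lambda$ be their total length, and let $d(M)$ be the sum of the walking distances between the ends paired by $M$.

**Lemma 1.** *Suppose that every minimum matching of a skeleton is tidy, and that at least one is connected. Then every realization satisfies*
$$\mathrm{OPT}=\Lambda-2g+\min_M\big[d(M)-2g\,\kappa(M)+2g\,\lambda(M)\big],\tag{2}$$
*where $M$ ranges over the connected minimum matchings.*

**Proof of Lemma 1.** Consider the network formed by the $r$ nonempty aisles and the cross aisles between them, with vertices at the intersections and locations. It contains a shortest path between any two required points, and each horizontal edge has length at least $N$. A tour is a connected multigraph in this network that has even degrees and contains the required points.

*Upper bound.* Let $M$ be a connected minimum matching. Join each pair by a shortest path. If the pair has crossings, its height difference is at least $N-2B$. We can then take a monotone staircase that climbs $2P$ along each crossed run and does its remaining climbing in the aisles of its two ends.

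The runs and paths together have even degrees. At each crossing, the doubled stretch of length $2P$ contains a gap of length $g$ between consecutive picks. Delete both copies of this gap. The degrees remain even, and the paths now realize the links (1).

Since $M$ is connected, $\Gamma(M)+X$ is connected for some set $X$ of $\lambda(M)-1$ crossings. Restoring their gaps gives a tour of length $\Lambda+d(M)-2g(\kappa(M)-\lambda(M)+1)$. In particular,
$$\mathrm{OPT}\le\Lambda+N\mu+4rB.\tag{3}$$

*Lower bound, step 1: little of the runs is skipped.* Take an optimal tour. It uses each edge at most twice. Define three sets of edges:

- $Z$ contains the unused edges of the runs;
- $F$ contains the edges outside the runs that are used twice;
- $J$ contains the edges of the runs used zero or two times, and the other edges used once.

The vertices of odd degree in $J$ are exactly the $2r$ ends of the runs. Writing $|\cdot|$ for total length and $\sigma=|J|+2|F|$, we have
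$$\mathrm{OPT}=\Lambda+\sigma-2|Z|.\tag{4}$$

A *break* is a maximal open interval of a run that the tour does not meet. It contains no pick, so its length is at most $g$. By connectivity, the part of a run between two consecutive breaks touches a used horizontal edge. At most $\sigma/N$ horizontal edges are used, so
$$|Z|\le B(r+2\sigma/N).$$
With (3) and (4), this gives $\sigma\le N\mu+6rB+4B\sigma/N$. The choice of $N$ implies $\sigma\le2N(\mu+1)$. Substituting this back and using $r\ge2$, we obtain
$$\sigma\le N\mu+10rB+8\mu B.\tag{5}$$

*Step 2: the tour follows a minimum matching.* Decompose $J$ into cycles and $r$ simple paths. The paths define a matching $M$, of weight $w$ in the skeleton. The Manhattan distances between their ends sum to at least $Nw-2rB$. Since $12(r+\mu)B<N/8$, inequality (5) forces $w=\mu$, so $M$ is tidy. It also gives
$$\sigma-\sum_{\{p,p'\}\in M}\|p-p'\|<N/8,$$
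where distances are measured in the realization.

It follows that there are no cycles, that $F$ has no horizontal edge, and that each path is horizontally monotone. Each path also stays within vertical distance $N/16+B<N/8$ of its scaled box. Distinct paths are therefore at least $3N/4$ apart.

A path meets each aisle in at most one interval, possibly a point. The only runs it meets are the two that contain its ends and those that its pair crosses. On a crossed run, we call the common interval the *contact*. It lies in the interior of the run.

We claim that $F$ is empty. A component of $F$ is a vertical interval of length less than $N/16$. It can touch a run only at an end, which lies on a path. It touches at most one path, and does so in at most one vertex. Deleting it would leave a shorter tour.

*Step 3: each crossing saves at most $2g$.* Every break lies on a path, because $Z\subseteq J$. If a path starts along the run containing its end $p$, this initial stretch has no break, since a break would disconnect $p$. A contact has at most one break, since the part between two breaks would be disconnected.

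Orient the path of each non-flat pair from its lower end to its upper end. Call a crossing *good* if its contact is traversed upwards and contains a break. Such a path has length at least $d(p,p')$ plus twice its downward travel. This excess pays for the term $-2|Z|$ on all downward contacts. Flat pairs have no crossings, and their paths have length at least $d(p,p')$. If $X$ is the set of crossings that are not good, (4) therefore yields
$$\mathrm{OPT}\ge\Lambda+d(M)-2g\,(\kappa(M)-|X|).$$

*Step 4: connectivity.* Cut the runs at the breaks of the good crossings. The resulting parts correspond to the pieces of $\Gamma(M)$, merged across the crossings in $X$. At a good crossing, the path enters below the break and leaves above it. Hence the portions of the paths outside the runs join the parts exactly as the links (1) do.

The tour is connected, meets every part, and lies in the union of these parts and portions. So $\Gamma(M)+X$ is connected. Thus $M$ is connected and $|X|\ge\lambda(M)-1$, which proves (2). $\square$

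The second lemma supplies the source problem for Theorem 2. It is a variant of Barahona's (1982) result, and we include the short proof. For a set $S$ of cells in a square array, let $\partial S$ be the set of sides that belong to exactly one cell of $S$.

**Lemma 2.** *Consider an $n\times n$ array with $n$ odd, a weight $h_f\in\{0,1,2\}$ on each cell $f$, and a weight $\gamma_\chi\in\{-1,0,1\}$ on each side $\chi$. It is NP-hard to compute the minimum of*
$$E(S)=\sum_{f\in S}h_f+\sum_{\chi\in\partial S}\gamma_\chi .$$

**Proof of Lemma 2.** Take a graph as in (F2), without isolated vertices. Draw it as in (F3), with cells in the role of grid points, and pad the array to odd size. Give the cell of a vertex $v$ weight $\deg(v)-1$. Along the path of each edge, give the first side crossed weight $-1$ and the other sides crossed weight $1$. All remaining weights are $0$.

Fix the set $U$ of vertices whose cells are in $S$. The best contribution of a path is $-1$ if exactly one of its ends is in $U$, and $0$ otherwise. The best value of $E$ is thus $2e(U)-|U|$, where $e(U)$ counts the edges inside $U$. Its minimum over $U$ is minus the independence number. $\square$

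**Proof of Theorem 1.** Number the vertices of $G$ as $1,4,7,\dots,\ell$, where $\ell=3n-2$. Treat the other integers in $[1,\ell]$ as isolated vertices. Put
$$r=3\ell+6m+6=9n+6m,\qquad W=2\ell+3m+2,\qquad H=r(3W+5),$$
and let $Y_v=(3v-1)H$ and $Y=(3\ell+1)H$.

*The skeleton.* We use three kinds of segments. The sign $s\in\{-1,1\}$ denotes the left or the right side.

- **Posts.** For $c\in\{-1,0,1\}$ and $0\le j\le\ell$, a post at abscissa $cW+j$ goes from height $3jH+|c|$ to height $(3j+1)H-|c|$. As exceptions, the posts with $j=0$ start at $0$, and those with $j=\ell$ end at $Y$. The posts with $c=0$ are the *middle* posts, and the others are *side* posts.
- **Walls.** For each $s$ and $0\le i\le m$, a wall $w_i^s$ at abscissa $s(\ell+3i+1)$ goes from $0$ to $Y$. One extra wall of the same height stands at abscissa $W+\ell+1$.
- **Probes.** For each $s$ and each edge $e_i=\{u,v\}$, with $1\le i\le m$ and $u<v$, two segments $a_i^s$ and $b_i^s$ go from $Y_u$ to $Y_v$. Their abscissae are $s(\ell+3i-1)$ and $s(\ell+3i)$.

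These are $r$ segments with distinct abscissae, in a strip of width at most $3W$. From the middle outwards, each side reads $w_0,a_1,b_1,w_1,\dots,a_m,b_m,w_m$, followed by its posts.

*The minimum matchings.* Each endpoint has height within $1$ of some multiple $bH$; call $b$ its *band*. If the band differences of the pairs of a matching sum to $\beta$, its weight lies between $H\beta-2r$ and $H\beta+r(3W+2)$. Minimum matchings therefore minimize $\beta$.

*Level $v$* consists of the bands $3v-2$, $3v-1$ and $3v$. They contain, respectively, three ends of posts, $2k$ ends of probes with $k=2\deg(v)\le2m$, and three ends of posts. The bottom and top bands contain $2m+6$ endpoints each.

By parity, at least one pair passes over each of the two band boundaries inside each level. Minimizing $\beta$ means that exactly one does, and that no pair passes over any other boundary. In particular, the bottom band, the top band and each level are matched separately. Distinct points on a line have a unique minimum matching, which pairs them consecutively. This settles the bottom and the top.

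In level $v$, two points of each triple are matched together and one is left over. Add the weight of that pair to the vertical distance from the leftover point to height $Y_v$. The result is $W+H+2$ if the leftover point is on a side post, and $2W+H$ if it is on the middle post. The remaining weight of the level is the horizontal weight of a matching of the two leftover points and the $2k$ probe ends. There are three cases.

- Both leftover points are on the same side. The remaining weight is then at least $k+1$, with equality only for the consecutive pairing.
- They are on opposite sides. The remaining weight is at least $2W-1-k>k+1$.
- One is on a middle post. This already costs an additional $W-2>k+1$.

Thus each level has exactly two optimal *states* $s_v\in\{-1,1\}$. In state $s_v$, two *long pairs* join the middle posts to the posts of side $s_v$, one above and one below $Y_v$. The two ends of posts on the other side are paired together, and each $a_i^s$ ending at this level is paired with $b_i^s$.

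These matchings are tidy, as the coordinates show. Only long pairs have crossings. A long pair on side $s$ crosses $w_0^s,\dots,w_m^s$ and the probes of side $s$ present at its height. The two sides carry the same probes, so $\kappa(M)$ does not depend on the states.

*Connectivity.* Let $n_s$ be the number of levels in state $s$. If $n_s=0$, the probes of side $s$ are cut off from the rest. So every connected minimum matching has $n_{-1},n_1\ge1$.

Conversely, choose any states for the original vertices. Set $s_v=-1$ for $v\equiv2$ and $s_v=1$ for $v\equiv0 \pmod 3$. Levels 2 and 3 share a middle post, so all walls $w_i^s$ lie in one component. This component contains every long box, hence every middle post. It contains every probe, since a probe passes through levels of both states. Consecutive posts of one side are joined until they reach a long box, and the extra wall is paired with a post. The matching is therefore connected.

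*Counting cycles.* Assume $n_{-1},n_1\ge1$. Call a piece *inner* if it lies between the two long pairs of one level, and *outer* otherwise. Going outwards, the upper long pair of a level rises and the lower one falls. By (1), each of them links:

- its middle post to the inner piece of $w_0$;
- the outer piece of each crossed segment to the inner piece of the next crossed segment;
- the outer piece of $w_m$ to its side post.

Remove the links of the bottom and top bands for the moment. Apart from the extra wall, $\Gamma(M)$ then splits into three kinds of *lanes*, with no links between them.

(a) The middle posts and the inner pieces of $w_0^{-1}$ and $w_0^{1}$ form one path from bottom to top.

(b) On side $s$, consider the side posts and the outer pieces of $w_m^s$. These two strands pass through each level in state $-s$. They are joined to each other just above and just below each level in state $s$. They therefore form $n_s-1$ cycles, a path between their two bottom ends, and a path between their two top ends.

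(c) For each side $s$ and edge $e_i=\{u,v\}$ with $u<v$, consider the outer pieces of $w_{i-1}$, all pieces of $a_i$ and $b_i$, and the inner pieces of $w_i$. This lane has three strands between levels $u$ and $v$, on $w_{i-1}$, $a_i$ and $b_i$. Below level $u$ and above level $v$ it has one strand. At a level other than $u$ and $v$, each strand either goes straight, or moves one segment outwards and then back.

At level $u$, if $s_u\ne s$, the strands on $a_i$ and $b_i$ are joined, and the strand on $w_{i-1}$ continues downwards. If $s_u=s$, the strands on $w_{i-1}$ and $a_i$ move to the inner pieces of $a_i$ and $b_i$ and are joined there. The strand on $b_i$ then passes through the inner piece of $w_i$ and continues down $w_{i-1}$. Level $v$ is symmetric.

So the lane consists of one path from bottom to top, together with one cycle exactly when $s_u=s_v$ (Figure 1).

```
    │              │              │
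    │              └───┐          └───┐
    │ ┌─┐          ┌─┐ │          ┌─┐ │      level v
    │ │ │          │ │ │          │ │ │
    │ └─┘          │ └─┘          └─┘ │      level u
    │              │              ┌───┘
    │              │              │
   neither        only v          both
```
*Figure 1. The lane of an edge on side $s$, according to which of its two levels are in state $s$.*

In all lanes, the ends of the paths do not depend on the states. Restoring the bottom and top links closes these paths into a fixed number $\lambda_0$ of cycles. Hence
$$\lambda(M)=\lambda_0+(\ell-2)+2\,\big|\{i: e_i=\{u,v\},\ s_u=s_v\}\big|.\tag{6}$$

*The instance.* Realize the skeleton with $B=P$ and the smallest admissible $N$, moving each endpoint up by $\alpha$. All minimum matchings have the same flat pairs. The other pairs have walking distance $N$ times their weight in the skeleton. Thus $d(M)$ does not depend on the states.

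By (2) and (6), $\mathrm{OPT}=C-4g\cdot\operatorname{maxcut}(G)$. The constant $C$ is obtained by evaluating the expression in (2) for one connected choice of states. All coordinates are polynomial in $r$, so $|\mathcal I|=r^{O(1)}$. An algorithm with running time $2^{o(r)}|\mathcal I|^{o(r/\log r)}$ would therefore contradict (F1). $\square$

**Proof of Theorem 2.** Take an instance of Lemma 2, and put
$$\nu=(n+1)^2+14n(n+1)+2,\qquad t=4P\nu^2,\qquad q=200\,tn^2 .$$

*The skeleton.* Every segment starts at height $0$, so we only specify the tops. There are three kinds.

- **Lattice points.** Let $\mathbf a=(3q+1,\,q-1)$ and $\mathbf b=(q+1,\,3q-1)$. Take the points
$$i\mathbf a+j\mathbf b=q\,(3i+j,\ i+3j)+(i+j)(1,-1),\qquad 0\le i,j\le8n,$$
for which $8$ divides $i$ or $j$. They draw a slanted $n\times n$ array. Those with both indices divisible by $8$ are *junctions*. The seven other points on each side of a cell form a *chain*. There are $\nu-2$ lattice points.
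- **Probes.** The cell $f=(k,l)$, with $0\le k,l<n$, receives a *bundle* of $h_ft$ probes. For $0\le j<h_ft$, probe $j$ consists of the tops $(x_f+3j,y_f)$ and $(x_f+3j+1,y_f)$, where
$$x_f=q\,(24k+8l+12.5)+6t(kn+l),\qquad y_f=q\,(8k+24l+12).$$
- **Two extra tops.** Let $r$ be the total number of tops, including these two, and let $H=70rnq$. Move all the preceding points up by $2H$, and add $(-1,H)$ and $(33nq,H+1)$.

The offsets $i+j$ of the lattice points are at most $q/10$, and so are the offsets $6t(kn+l)+3j+1$ of the probes. Three facts follow.

First, all abscissae are distinct, and the segments of each bundle are consecutive from left to right.

Second, bundles satisfy $x/q\in[4.5,4.6]$ modulo $8$, whereas the junctions and the chain points next to them satisfy $x/q\in[-3,3.1]$ modulo $8$.

Third, each bundle lies inside its cell, at distance more than $7q$ from every lattice point. To see this, drop the offsets, divide by $q$, and take the lowest corner of the cell as origin. The lattice points then lie on the lines $3x-y\in64\mathbb Z$ and $3y-x\in64\mathbb Z$. At the bundle these two expressions equal $25.5$ and $23.5$. The distance is thus at least $23.5/3$, and the offsets change it by at most $0.3$.

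*The minimum matchings.* Divide the endpoints into three groups: the feet, the two extra tops, and the other tops. Each group has even size, because $n$ is odd. Matching within groups costs at most $66rnq<H-1$, so every minimum matching does this. The feet are paired consecutively, and the extra tops are paired together.

For the third group, note that
$$\|i\mathbf a+j\mathbf b\|=\max\{4q|i+j|,\ |2q(i-j)+2(i+j)|\}.$$
Distinct lattice points are therefore at distance at least $4q$. Equality holds exactly when their difference is $\pm\mathbf a$, $\pm\mathbf b$ or $\pm(\mathbf a-\mathbf b)$, and we then call them *adjacent*.

Give each lattice point radius $2q$ and each top of a probe radius $1/2$. Every pair weighs at least the sum of its radii, with equality only for adjacent lattice points and for the two tops of one probe. We show next that the adjacency graph has a perfect matching. The minimum matchings are then exactly those that use only these two kinds of pairs in the third group.

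The adjacent pairs are the consecutive points along the sides of the array, together with $\{o+\mathbf a,o+\mathbf b\}$ and $\{o-\mathbf a,o-\mathbf b\}$ at each junction $o$, when these points are present. A chain has seven points, so in a perfect matching exactly one of its ends is matched outside it. Orient the side towards that end. The orientation determines the three pairs inside the chain, and reversing it replaces them by the other three.

A junction and its incoming ends can be matched if and only if the number of these ends is odd, and then in exactly one way. Perfect matchings thus correspond to orientations of the sides with all in-degrees odd. The array is connected and has an even number of junctions and of sides. Such an orientation is therefore obtained from any orientation by reversing the sides along paths that pair up the junctions of even in-degree. Any two such orientations differ on an even subgraph, which is $\partial S$ for a unique set $S$ of cells.

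*Tidiness and connectivity.* Suppose that the boxes of two disjoint adjacent pairs share a point $z$. The four distances to $z$ sum to $8q$, and any two of them sum to at least $4q$. The four points are then pairwise adjacent, which the list of adjacencies excludes.

The probes are too far away to meet these boxes. The boxes of the feet and of the extra tops lie at other heights. The only flat pairs are probes and consecutive feet, and these have no crossings. So every minimum matching is tidy. It is also connected, because the box of the extra tops meets every segment.

*Counting cycles.* A box that crosses one segment of the bundle of $f$ crosses all of them. Let $k_f\le\nu/2$ be the number of such boxes. By the second fact above, they consist of the box of the extra tops and of boxes of pairs inside chains.

Reversing a side that passes below the bundle changes $k_f$ by $\pm1$, and reversing any other side leaves it unchanged. A downward ray from inside $f$ meets $\partial S$ an odd number of times exactly when $f\in S$. Thus reversing $\partial S$ changes the parity of $k_f$ exactly when $f\in S$.

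Follow the two strands of a probe downwards in $\Gamma(M)$. By (1), each of the $k_f$ boxes shifts all strands by one segment, in a common direction. For all but at most $\nu$ probes of the bundle, both strands stay in the bundle. They reach two consecutive feet, after a total shift congruent to $k_f$ modulo $2$. According to this parity, one of two cases occurs.

- The bundle is *closed*. The two feet are matched together, and each of these probes lies on a cycle of its own.
- The bundle is *open*. The right foot of each such probe is matched to the left foot of the next, and they all lie on one cycle.

By reversing the boundary of the set of cells with closed bundles, we can compute a minimum matching $M_\emptyset$ with no closed bundle. Let $M_S$ result from it by reversing $\partial S$. A nonempty bundle is closed in $M_S$ exactly when its cell belongs to $S$.

Every cycle of $\Gamma(M_S)$ passes through a top. Indeed, by (1), the upper end of a piece is a top, or is linked to a top, or is linked to a piece that reaches higher. There are $\nu$ tops outside the probes, and the tops of an open bundle lie on at most $\nu+1$ cycles. Consequently,
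$$\Big|\lambda(M_S)-t\sum_{f\in S}h_f\Big|\le\nu+n^2(\nu+1)\le\nu^2.\tag{7}$$

Let $\kappa_0$ be the number of crossings of $M_\emptyset$ with segments of probes. Let $c_\chi$ be the change in this number when the three pairs inside the chain of side $\chi$ are replaced by the other three. It is a multiple of $t$. The remaining segments have at most $\nu^2/2$ crossings, so
$$\Big|\kappa(M_S)-\kappa_0-\sum_{\chi\in\partial S}c_\chi\Big|\le\nu^2/2.\tag{8}$$

*The instance.* Put $\delta_\chi=g(c_\chi+t\gamma_\chi)$, which is a multiple of $P$. Realize the skeleton with $B=P+\max_\chi|\delta_\chi|$ and the smallest admissible $N$, as follows. Move each endpoint up by $\alpha$. Then move the middle point of each chain $\chi$ vertically by the signed amount $\delta_\chi$ towards its partner in $M_\emptyset$. The instance is front-filled and has polynomial size.

Of the two possible partners of a middle point, one is above it and one is below it. Hence
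$$d(M_S)=d(M_\emptyset)+2\sum_{\chi\in\partial S}\delta_\chi.$$
Substitute this equality, (7) and (8) into (2). The terms $c_\chi$ cancel. With the computable constant $C=\Lambda-2g+d(M_\emptyset)-2g\kappa_0$, we obtain
$$\Big|\mathrm{OPT}-C-2gt\min_SE(S)\Big|\le3g\nu^2<gt.$$
So $\min_SE(S)$ is the integer nearest to $(\mathrm{OPT}-C)/(2gt)$. All numbers are polynomially bounded, and Lemma 2 gives strong NP-hardness. $\square$

In both reductions, the difficulty comes from the gaps that the picker may skip. If every run had to be walked in full, we would have $Z=\emptyset$ in (4), and these particular instances would reduce to minimum-weight perfect matching.

## 5 Complexity results for related problems

**The rectilinear TSP.** In the unit geometry, walking distances are Manhattan distances, and the depot of our instances coincides with a pick. The two theorems therefore apply to plain point sets.

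**Corollary 1.** *Under ETH, the rectilinear TSP on the integer points of $r$ vertical segments, lying on distinct lines, cannot be solved in time $2^{o(r)}$ times a polynomial in the unary input size. The rectilinear TSP is strongly NP-hard on the sets $\{(x,y)\in\mathbb Z^2:1\le x\le A,\ 0\le y<y_x\}$, where $y_1,\dots,y_A$ are nonnegative integers.*

**Order batching and prize collecting.** Prunet et al. (2025) transfer their theorem to order batching and to the prize-collecting PRP. The same transfer applies here. The PRP is the batching problem with a single order. It is also the prize-collecting problem in which each pick carries a unit prize and all prizes must be collected.

**Corollary 2.** *Fix any geometry, and consider order batching with at most two orders per batch, or the prize-collecting PRP. Both are strongly NP-hard when the requested locations form a front-filled pick list. Under ETH, neither can be solved in time $2^{o(r)}|\mathcal I|^{O(1)}$ when these locations form $r$ runs, at most one per aisle.*

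## 6 Conclusion

With an unbounded number of blocks, the PRP is strongly NP-hard in every fixed geometry, even when the pick list is given by one depth per aisle. With $r$ runs, at most one per aisle, the known running time $2^{O(r)}|\mathcal I|^{O(1)}$ is optimal under ETH, up to the constant in the exponent.

Two questions remain open. Our instances contain many empty aisles, and we do not know whether the front-filled problem stays hard without them. The reduction of Theorem 2 is also not linear, so front-filled instances might still admit an algorithm that is subexponential in the number of runs.
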